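# Fair Cooperative Traffic Signal Control Under Arbitrarily Changing Traffic Using a Random Time Scale

Claude

*Autonomous unpublished manuscript*

**Abstract**—Online signal control is meant to serve every driver while traffic keeps changing. Existing stability guarantees, however, assume stationary route choices or a controller that can reorder queued traffic. We study first-in-first-out lanes with unlimited storage. Arrivals and routes are arbitrary, subject to load 1−ε, bounded bursts and at most d lanes per route, and they do not depend on the controller's random choices. We propose a cooperative algorithm, called RSTSC, that uses only vehicle counts and messages between neighbors. On every fixed network it bounds the expected travel time of every vehicle by exp(O(1/ε²)), and by exp(O(1/ε)) if each intersection serves one lane at a time. The latter bound is tight: on one such network, even a clairvoyant schedule can be forced to have average travel time exp(Ω(1/ε)). Moreover, randomization is necessary. The load that deterministic controllers without advance knowledge of routes can guarantee on all networks is only Θ(1/d), where routes may revisit intersections but not lanes.

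**Index Terms**—Traffic signal control, Fairness, Multi-agent system, Adversarial queueing, Randomized algorithm

## 1 Introduction

Urban congestion forms mainly at intersections, and the demand on them never settles. This has motivated controllers that adapt online. Shao et al. [1] set out three goals for such a controller: it should follow changing traffic without offline training, it should cooperate with its neighbors, and it should leave no lane waiting excessively. Their algorithm, FCTSC, combines a contextual bandit, fictitious play and virtual queues. Its analysis addresses green-time fractions and a pressure reward, and gives no bound on travel time.

The underlying question is whether these goals are achievable at all. Suppose that drivers change their routes arbitrarily, while never asking more of an intersection than it can serve. Can the signals keep every trip bounded? The difficulty is that a signal can neither see routes nor reorder a lane. Vehicles that arrived at different times can therefore meet at one intersection and overload it, and the resulting delays create larger overloads elsewhere.

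We answer this question for store-and-forward networks, i.e., point queues with unlimited storage, in which a signal may hold a lane on red. The demand has load 1−ε and burst b, and routes have at most d lanes. Our contributions are as follows:

- We propose Random-Scale Traffic Signal Control (RSTSC). For every demand fixed independently of its random choices, each vehicle has expected travel time at most (b+1)⁹exp(C/ε²), where C depends only on the network and d. The algorithm knows neither the routes, nor ε, nor b. The bound improves to (b+1)⁹exp(C/ε) when each intersection serves one lane at a time (Theorem 1).
- We prove that exponential delay is unavoidable. On a fixed ring road of such intersections, some demand forces average travel time exp(c/ε) under every schedule, even one that knows the entire future (Theorem 2).
- We prove that every deterministic controller without advance knowledge of routes is unstable on that ring at a fixed load below 1. On a network whose routes revisit an intersection, it is unstable at every load above 22/(d−1). Loads below 1/d are always achievable deterministically (Theorem 3).

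## 2 Related Works

Max-pressure control [2], [3] is maximally stable under stationary arrivals and fixed turning ratios. The recent review [4] lists both among its basic assumptions. Bramson, D'Auria and Walton [5] prove maximal stability for first-in-first-out (FIFO) queues without route information, assuming independent and identically distributed arrivals on each route.

Adversarial queueing theory [6], [7] removes stationarity, and we use its demand model. Its universally stable protocols reorder packets. For example, longest-in-system has delay polynomial in 1/ε on every fixed network [7]. The FIFO protocol that never holds a packet is stable at load 1/d [8], but can be unstable at arbitrarily low load ρ, on networks of size Õ(1/ρ) [9]. These instability results concern that one protocol, whereas ours cover all deterministic route-blind ways of holding traffic. Choosing routes as late as possible, as we do in Section 6.3, is an idea from [8].

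RSTSC has several known ingredients. Serving traffic in frames goes back at least to stop-and-go queueing [10], which needs each session to be smooth. Our synchronization is that of conservative distributed simulation [11]. The fact that every bounded sequence is nearly repetitive at a random time scale is due to Drucker [12] and to Feige, Koren and Tennenholtz [13], and is developed by Qiao and Valiant [14]. Lemma 2 is a quadratic-variation form of this fact, proved by a standard square-function argument (cf. [15]).

To our knowledge, no earlier controller attains full capacity under adversarial routes without reordering, and no exponential lower bound in 1/ε was known for this setting.

## 3 System Overview and Problem

### 3.1 System Overview

The network has N intersections, each run by an agent, and σ lanes. Every lane ends at an intersection, and $S_i$ is the set of lanes ending at i. A lane is either an *entry lane* or an *internal lane*, which starts at an intersection. Intersections joined by a lane are *neighbors*, and the network is connected. A *route* is a sequence of at most d distinct lanes. Its first lane is an entry lane, and each later lane starts where the previous one ends.

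**Definition 1 (Phase).** A phase of intersection i is a vector $a\in\mathbb Z_{\ge0}^{S_i}$ of discharge amounts. The set $\mathcal A_i$ of phases is finite, contains the unit vectors, and is closed under decreasing coordinates. An intersection is *serial* if each of its phases has at most one nonzero coordinate.

Each lane is a FIFO queue with unlimited storage, initially empty. In each round, agent i selects $a\in\mathcal A_i$, and each lane $s\in S_i$ discharges its first $a_s$ vehicles, or all of them if it has fewer. At the end of the round, discharged vehicles join their next lanes or leave, and new vehicles join entry lanes. Simultaneous joins are ordered by a fixed rule that ignores routes. Messages sent to neighbors are available in the next round.

A vehicle's travel time includes its wait in the entry lane. We write B(t) for the number of vehicles in the network after round t.

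For a vector $y\ge0$ of lane demands, the time that intersection i needs is

$$\tau_i(y)=\min\Big\{\sum_{a\in\mathcal A_i}\lambda_a:\ \lambda\ge0,\ \sum_a\lambda_a a_s\ge y_s\ \ \forall s\in S_i\Big\}.\tag{1}$$

This function is monotone and subadditive. If μ is the largest coordinate of any phase, then $\max_{s\in S_i}y_s/\mu\le\tau_i(y)\le\sum_{s\in S_i}y_s$. For a serial intersection, $\tau_i$ is linear with coefficients at most 1.

### 3.2 Demand Modeling and Problem Formulation

A *demand* fixes the arrival round and route of every vehicle before the system starts. For an interval I of rounds, let $y_s(I)$ count the vehicles that arrive during I and have lane s on their route. We call it a *(ρ,b)-demand* if

$$\tau_i(y(I))\le\rho|I|+b\qquad\text{for all } i \text{ and } I.\tag{2}$$

If some schedule keeps all travel times below W, then (2) holds with ρ=1 and b=W. Thus load 1 is the capacity of the network.

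**Definition 2 (Fairness).** A controller is *fair at load ρ* if, for each b, expected travel time is bounded uniformly over all vehicles and all (ρ,b)-demands. A run is *unstable* if $\limsup_t B(t)/t>0$.

This definition protects each driver directly, however lightly the driver's lanes are used. It replaces the minimum green fractions of [1], which we do not impose.

A controller is *route-blind* if it may see the whole past, including every vehicle's position, but not the lanes that a vehicle has yet to enter. The problem is to find a route-blind controller that is fair at every load below 1.

## 4 The RSTSC Algorithm

The algorithm combines three ideas.

Firstly, it keeps vehicles on a common timetable. Time is divided into epochs, and each epoch serves exactly the vehicles that arrived during the previous one. Let that previous epoch have length T. We cut it into $M=\lceil T/w\rceil$ blocks of w rounds, the last possibly shorter. Number the lanes of each route $h=0,1,\dots$. A vehicle from block n has *label* n+2h in its lane number h. Each agent executes steps $1,\dots,M'$, where $M'=M+2d-2$, and in step n it discharges the vehicles with label n.

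Secondly, neighbors cooperate. An agent starts step n as soon as it has finished step n−1 and its neighbors have finished step n−2. This keeps lanes sorted by label, while leaving one step of slack to absorb fluctuations.

Thirdly, the block length is random. Step n mixes vehicles from blocks $n,n-2,\dots,n-2d+2$. If these blocks have similar traffic, the step has about the load of one block, which (2) controls. A demand can destroy this similarity for any given w, but not for most w at once. We therefore set

$$m=\max\{1,\lfloor\tfrac13\log_2T\rfloor\},\qquad w=2^j,\quad j\text{ uniform in }\{m,\dots,2m-1\}.\tag{3}$$

**Algorithm 1: The RSTSC algorithm, one epoch at agent i.**

1. For $n=1,\dots,M'$:
   - (a) Wait until all neighbors have finished step n−2, if n>2.
   - (b) For an entry lane s, let $z_s(n)$ be the number of its arrivals in block n. For an internal lane s, let $z_s(n)$ be the number of vehicles that entered s during step n−2 of the agent at its start. Nonexistent blocks and steps contribute zero.
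   - (c) Take a basic optimal solution λ of (1) for z(n). Run each phase a for $\lceil\lambda_a\rceil$ rounds, reducing it so that lane s discharges exactly $z_s(n)$ vehicles in total. Spend at least one round.
   - (d) Send one bit to the neighbors to report that step n is finished.
2. Report completion up a fixed spanning tree.
3. When the root has all reports, it sets the epoch to end N rounds later, draws the next w by (3), and sends both down the tree.

Epoch 0 has no steps. Every epoch ends at most 2N rounds after its last step. Each step requires one small linear program, and the only measurements are vehicle counts.

## 5 Theoretical Analysis

We first check correctness, then bound the length of an epoch, and finally prove fairness. In this section $\rho=1-\varepsilon\ge1/2$, and $C,C_1,C_2,\dots$ are constants, at least 1, that depend only on the network and d.

### 5.1 Correctness

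**Lemma 1.** In step n, agent i discharges exactly the vehicles with label n in its lanes, using at most $\tau_i(z(n))+\sigma$ rounds. Hence every vehicle leaves by the end of the epoch following its arrival.

*Proof.* We use induction on the starting times of steps. Entry lanes are sorted by block. An internal lane is fed by one agent, which executes its steps in order. The vehicles with label n in this lane had label n−2 in their previous lane, so they are exactly those delivered in that agent's step n−2. That step has finished, and smaller labels have already been discharged. So these vehicles are at the front. A basic solution of (1) has at most σ nonzero entries, which gives the time bound. Finally, no label exceeds M′. □

### 5.2 Epoch Length Analysis

For a finitely supported $g:\mathbb Z\to\mathbb R$, define

$$V(g)=\sup_{n_0<n_1<\dots<n_k}\Big(\sum_{l=1}^k\big(g(n_l)-g(n_{l-1})\big)^2\Big)^{1/2}.$$

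This is a shift-invariant norm with $V(g)\le2\|g\|_2$. It is unchanged if every value of g is repeated a fixed number of times.

**Lemma 2.** Let x be finitely supported, and let $X^{(j)}(n)$ be the sum of x over the block $((n-1)2^j,n2^j]$. Then, for every $m\ge0$,

$$\sum_{j\ge m}2^{-j}V(X^{(j)})^2\le47\cdot2^{-m}\sum_nX^{(m)}(n)^2.$$

*Proof.* Let $x_j$ be obtained by averaging x over each block of length $2^j$, so that $V(x_j)=2^{-j}V(X^{(j)})$. Fix $k\ge m$. Put $u_l=x_l-x_{l+1}$ for $m\le l<k$, and $u_k=x_k$. These functions are orthogonal, so

$$\sum_{l=m}^k\|u_l\|_2^2=\|x_m\|_2^2=2^{-m}\sum_nX^{(m)}(n)^2.$$

Since $u_l$ is constant on blocks of length $2^l$, we have $V(u_l)\le2\cdot2^{-l/2}\|u_l\|_2$. As $x_j=\sum_{l=j}^ku_l$,

$$2^{-j/2}V(X^{(j)})\le2\sum_{l=j}^k2^{-(l-j)/2}\|u_l\|_2\qquad(m\le j\le k).$$

Apply Young's convolution inequality, note that $4(1-2^{-1/2})^{-2}<47$, and let $k\to\infty$. □

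**Lemma 3.** Let an epoch have length T, and let the next have length T′.

(i) Always $T'\le C_1(T+b)$.

(ii) If $T^{1/3}\ge C_2(b+1)/\varepsilon$, then $T'\le(1-3\varepsilon/4)T+Z$ for a random variable $Z\ge0$. Given all earlier draws, $\mathbb EZ\le C_3T/\sqrt m$. If all intersections are serial, then $\mathbb EZ\le C_3T/m$.

*Proof.* Until all steps are finished, some agent is executing a step. By (2), each lane has at most μ(T+b) vehicles to discharge. Lemma 1 therefore gives $T'\le\sigma\mu(T+b)+N\sigma M'+2N$, which proves (i).

For (ii), taking $C_2\ge2$ gives $b\le T^{1/3}/2\le2^m\le w\le T^{2/3}$. Let $X_{s,h}(n)$ count the vehicles of block n whose lane number h is s, and set it to zero outside $1\le n\le M$. Define

$$y_s(n)=\sum_hX_{s,h}(n),\qquad G_s(n)=\sum_h\sum_{r=0}^{2h-1}X_{s,h}(n-r),\qquad\Gamma=\sum_sV(G_s)^2.$$

By (2), $\tau_i(y(n))\le\rho w+b$. Moreover,

$$z_s(n)=\sum_hX_{s,h}(n-2h)=y_s(n)+G_s(n-1)-G_s(n).\tag{4}$$

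The triangle and Cauchy–Schwarz inequalities give $\Gamma\le4d^3\sum_{s,h}V(X_{s,h})^2$. A block of $2^m$ rounds brings at most $2\mu2^m$ vehicles for a given lane, and the whole epoch brings at most 2μT. The demand is fixed, so these vehicles do not depend on the new draw. Applying Lemma 2 to each pair (s,h) and averaging over j yields

$$\mathbb E[\Gamma/w]\le752\,d^3\mu^2\sigma\,T/m.\tag{5}$$

Put $\theta=\rho w+b+\sigma$. We claim that the steps take at most $(M'+1)\theta+Z$ rounds, for a Z as in the statement.

*General intersections.* By Lemma 1 and (4), step n takes at most $\theta+\sum_s|G_s(n)-G_s(n-1)|$ rounds at every agent. The steps finish no later than they would if all agents waited for each other after every step. By Cauchy–Schwarz, they take at most $M'\theta+Z$ rounds, where $Z=(\sigma M'\Gamma)^{1/2}$. Since $M'w\le(2d+1)T$, Jensen's inequality and (5) give $\mathbb EZ\le C_3T/\sqrt m$.

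*Serial intersections.* Start from the last step to finish, and repeatedly move back to the step whose completion allowed the current one to begin. The resulting chain has the same duration as the whole execution. It consists of runs of consecutive steps $n_l,\dots,n_l'$, each at a single agent, with $n_1=1$ and $n_{l+1}=n_l'+2$. The number of steps in the chain plus the number of runs is M′+1.

Because $\tau_i$ is linear, (4) telescopes along a run. Run l thus takes at most $(n_l'-n_l+1)\theta+\Delta_l$ rounds, where

$$\Delta_l=\sum_s|G_s(n_l')-G_s(n_l-1)|.$$

The intervals $[n_l-1,n_l']$ are disjoint, so $\sum_l\Delta_l^2\le\sigma\Gamma$. Also,

$$\Delta_l\le\frac w2+\frac{\Delta_l^2}{2w}\le\theta+\frac{\Delta_l^2}{2w}.$$

The claim follows with $Z=\sigma\Gamma/(2w)$, and (5) gives $\mathbb EZ\le C_3T/m$.

Finally, $M'+1\le T/w+2d$, so $(M'+1)\theta+2N\le\rho T+C(b+1)T^{2/3}$. This is at most $(1-3\varepsilon/4)T$ once $C_2\ge4C$. □

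### 5.3 Fairness Analysis

**Theorem 1.** Fix a network and d. There is a constant C such that, for every $0<\varepsilon\le1/2$ and every (1−ε,b)-demand, each vehicle under RSTSC has expected travel time at most

$$(b+1)^9\exp(C/\varepsilon^\gamma).$$

Here γ=2 in general, and γ=1 if all intersections are serial. In particular, RSTSC is fair at every load below 1.

*Proof.* Let $T^*=(b+1)^3\exp(C_4/\varepsilon^\gamma)$. Choose $C_4$ so large that $T^*\ge2N$ and that, for $T>T^*$, Lemma 3(ii) applies with $\mathbb EZ\le\varepsilon T/(48C_1^2)$. For such T, Lemma 3(i) gives $T'\le2C_1T$. Since $T'\le u+Z$ with $u\ge0$ implies $T'^3\le u^3+3T'^2Z$, we obtain

$$\mathbb E[T'^3]\le(1-3\varepsilon/4)T^3+12C_1^2T^2\,\mathbb EZ\le(1-\varepsilon/2)T^3.\tag{6}$$

Call epoch k *short* if its length $T_k$ is at most $T^*$. Epoch 0 is short. For a short epoch k, let k′ be the next short epoch, and put $R_k=T_k+\dots+T_{k'}$. Condition on the draws for epochs up to k. We have $T_{k+1}\le2C_1T^*$, so (6) gives

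$$\mathbb E\big[T_{k+r}^3\mathbf 1\{k'\ge k+r\}\big]\le(1-\varepsilon/2)^{r-1}(2C_1T^*)^3\qquad(r\ge1).$$

By Minkowski's inequality, the conditional expectation of $R_k^3$ is at most $R^3$, where $R=13C_1T^*/\varepsilon$.

Consider a vehicle arriving in round t. Let k be the last short epoch that starts by round t, and let u be its first round. By Lemma 1, the vehicle leaves by the end of epoch k′. Its travel time is therefore at most $R_k$. Since $R_k\ge t-u+1$, it is also at most $R_k^3/(t-u+1)^2$. Summing over the possible values of u bounds its expectation by

$$R^3\sum_{r\ge1}r^{-2}\le2R^3,$$

which has the stated form. □

If routes are announced on arrival, a central controller can choose the best j in (3) instead of a random one. Every epoch then has length at most $2C_1T^*$, so all travel times are at most $4C_1T^*$ deterministically.

## 6 Performance Limits

We now compare RSTSC with all other controllers, by proof rather than by simulation.

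### 6.1 Network and Settings

The *ring* has five sections, indexed by $j\in\mathbb Z_5$. Section j contains a fork $F_j$, four mid-block signals (1,j),…,(4,j), and a join $J_j$. Its lanes are:

- an entry lane into $F_j$;
- a *front lane* from $F_j$ to each signal (e,j);
- a *back lane* from each signal (e,j) to $J_j$;
- a *trunk lane* from $J_j$ to $F_{j+1}$.

All 30 intersections are serial. A mid-block signal discharges at most one vehicle per round, and a fork or join at most four. Below, "signal" means a mid-block signal.

There are two types of vehicle. One entering at $F_j$ passes the signals

$$\alpha:\ (1,j),(2,j+1),(3,j+2),(4,j+3),\qquad\beta:\ (2,j),(4,j+1),(1,j+2),(3,j+3),$$

and leaves at $J_{j+3}$. Each route has 12 lanes and repeats no intersection.

An infinite word ω over {α,β} defines a demand. *Group n* consists of five vehicles of type $\omega_n$, one at each entry, and arrives in round $\lceil n/\rho\rceil$. Whatever its type, a group passes each signal once and each fork and join four times. It uses each trunk lane three times and every other lane once. Hence every word gives a (ρ,1)-demand.

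Fix any schedule. Let $U_i(t)$ be the number of vehicles discharged by intersection i through round t, divided by four at forks and joins. The idle time $D_i(t)=t-U_i(t)$ is nondecreasing. Put

$$\Lambda(t)=\sum_iD_i(t),\qquad\Phi(t)=\max_iD_i(t)-\min_iD_i(t).$$

Since $\lfloor\rho t\rfloor-B(t)\le U_i(t)\le\lfloor\rho t\rfloor$, we have

$$\Phi(t)\le B(t),\qquad\Lambda(t)\le30(\varepsilon t+1+B(t)).\tag{7}$$

Between any two times, Φ changes by at most the increase in Λ.

A vehicle is *released* when it leaves its entry lane. Let $n^+(t)$ and $n^-(t)$ be the largest and smallest numbers released at the five entries. Then $n^+$ grows by at most four per round, and $n^+(t)\ge\rho t-1-B(t)$. Let t(n) be the first time at which $n^+\ge n$. The subword in positions (n,n′] has *span* [t(n),t(n′)] and *loss* Λ(t(n′))−Λ(t(n)).

Let K=1200 and $P(L)=\alpha^{KL}\beta^{KL}$. The next lemma shows that this change of routes forces a loss proportional to Φ.

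**Lemma 4.** Let L≥1 be an integer. Suppose a subword contains P(L), has a finite span $[t_0,t_1]$, and has loss H. If Φ≤L throughout the span, then H≥20 and Φ≤27H throughout the span.

*Proof.* **Step 1: counting vehicles.** A vehicle is *active* if it has passed its first signal but not its last. Let Y be the number of active vehicles, and let $\Phi_0$ be the spread of the $D_i$ over the 20 signals.

Give the signals with e=1,2,3,4 the weights 1,2,−2,−1. The partial sums of weights are 1,3,1,0 along α and 2,1,2,0 along β. Therefore

$$Y\le\sum_j\big(U_{1,j}+2U_{2,j}-2U_{3,j}-U_{4,j}\big)\le15\Phi_0.\tag{8}$$

Let Q count the released vehicles still in the network. Front and back lanes hold $4\sum_j(U_{F_j}-U_{J_j})\le20\Phi$ vehicles, and vehicles in trunk lanes are active. So Q≤35Φ.

Fork $F_j$ serves every entry except j+1. Thus $4U_{F_j}$ equals the total released at those four entries, minus at most Q. Comparing two forks gives $n^+-n^-\le4\Phi+Q$. Throughout the span, then,

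$$Q\le35L,\qquad n^+-n^-+Q\le74L.\tag{9}$$

**Step 2: times with a single type.** Suppose a vehicle from a group numbered at most $n^+(t)$ stays in one lane from time t to time t′, both in the span. Let κ≥1 be the number of vehicles per group that use this lane. The vehicle is among the first $\kappa n^+(t)$ to enter the lane, while at least $\kappa n^-(t')-Q(t')$ have left it by t′. By (9), $n^+(t')<n^+(t)+74L$. Over 12 lanes and 11 transfers, the vehicle therefore leaves the network before $n^+$ grows by $12\cdot74L+44\le932L$.

Let either half of P(L) occupy positions (n,n+KL], and put $t^*=t(n+940L)$. Since $n^+(t(n))\le n+3$, the first n groups have left by time $t^*$. No group after this half has been released by time $t^*+1$. Also, $t^*$ is more than 35L rounds from both ends of the span. Denote the times obtained from the two halves by $t_\alpha<t_\beta$.

**Step 3: the signals.** Let v and v′ be consecutive signals on a route of the type present at $t^*$. Each of the first n groups has passed both once. Any later vehicle that passes v′ by round $t^*+1$ has passed v by round $t^*$. Hence $U_{v'}(t^*+1)\le U_v(t^*)$, and so

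$$D_v(t_0)+1\le D_{v'}(t_1).\tag{10}$$

Type α gives (10) for (e,j)→(e+1,j+1) with e=1,2,3. Type β gives it for (4,j)→(1,j+1). These arrows form a single cycle through all 20 signals.

The increments $D_v(t_1)-D_v(t_0)$ sum to at most H. Summing (10) around the cycle gives H≥20. Summing it along the path from v to any other signal v″ gives $D_v(t_1)-D_{v''}(t_0)\le H$. Throughout the span, therefore, $\Phi_0\le H$, and Y≤15H by (8).

**Step 4: the forks.** Fix j, and let $f_e$ be the number of vehicles in the front lane of (e,j). The only inactive vehicles in these lanes are of type α for e=1 and of type β for e=2. Thus $f_3+f_4\le15H$ throughout the span, $f_2(t_\alpha)\le15H$, and $f_1(t_\beta)\le15H$.

Take $t\in[t_\alpha,t_\beta]$ and let $r=\min(f_1(t),f_2(t))\le35L$. In the next r rounds, which lie in the span, signals (1,j) and (2,j) discharge only vehicles that were in their front lanes at time t.

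A vehicle that passes (3,j+1) in these rounds comes from (2,j) if it has type α, and from (1,j) if it has type β. At time t it had either passed that signal or was in its front lane. That signal is not its first, so it was active at time t. Hence (3,j+1) discharges at most 15H vehicles in these r rounds. It idles for at most H of them, so r≤16H.

At the first time $t\ge t_\alpha$ with $f_1(t)\le16H$, it follows that $f_2(t)\le16H+4$. At that time $\sum_ef_e\le48H$. The quantity

$$\sum_ef_e=\sum_eD_{e,j}-4D_{F_j}$$

varies by at most 4H over the span. So it lies in [0,52H] throughout.

**Step 5: the joins.** Let $g_e$ be the number of vehicles in the back lane of (e,j). As before, $g_1+g_2\le15H$ throughout the span, $g_3(t_\alpha)\le15H$, and $g_4(t_\beta)\le15H$.

Take $t\in[t_\alpha,t_\beta]$ and let $r=\min(g_3(t),g_4(t))\le35L$. Every vehicle that passed (3,j) or (4,j) in the last r rounds is still in that back lane.

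A vehicle that passed (2,j−1) in these rounds goes next to (3,j) if it has type α, and to (4,j) if it has type β. That signal is not its last, so the vehicle is active at time t. Again r≤16H. The end of Step 4, with $g_4,g_3$ in place of $f_1,f_2$, shows that

$$\sum_eg_e=4D_{J_j}-\sum_eD_{e,j}$$

lies in [0,52H] throughout.

Each fork and join therefore has idle time within 13H of the average over its section's signals. With $\Phi_0\le H$, this gives Φ≤27H. □

### 6.2 Average Travel Time

**Theorem 2.** There is c>0 with the following property. For every sufficiently small ε>0, there are a (1−ε,1)-demand on the ring and a time $T_0$ such that, under every schedule and for all $T\ge T_0$, the vehicles arriving by round T have average travel time at least exp(c/ε).

*Proof.* We place a change of routes at every scale. Define

$$W_0=P(1),\qquad W_k=W_{k-1}W_{k-1}P(2^k),$$

so that $|W_k|=2K(k+1)2^k$.

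We claim that an occurrence of $W_k$ has loss at least $2^k/54$ whenever its span is finite and $\Phi\le2^k$ throughout. For k=0, this follows from Lemma 4. For k>0, if Φ ever exceeds $2^{k-1}$ in the span, Lemma 4 gives loss at least $2^{k-1}/27$. Otherwise, induction applies to both copies of $W_{k-1}$, and their losses add.

Choose $k+1=\lfloor1/(30000K\varepsilon)\rfloor$, and let ω repeat $W_k$ forever. We show that, for all large T,

$$\sum_{t\le T}B(t)\ge2^kT/40.\tag{11}$$

If B(T)>εT, the sum is of order at least $\varepsilon^2T^2$, since B grows by at most five per round. So assume B(T)≤εT. For large T, at least $T/(2|W_k|)$ copies of $W_k$ then have their spans inside [0,T], and (7) gives Λ(T)≤61εT. The number of these copies with loss at least $2^k/54$ is at most

$$3294\,\varepsilon T/2^k\le T/(4|W_k|).$$

In each remaining copy, the claim shows that Φ exceeds $2^k$ at some time. Its loss is below $2^k/54$, so $B\ge\Phi\ge2^{k-1}$ throughout its span. Each span lasts at least $|W_k|/5$ rounds. This proves (11).

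The left side of (11) is at most the total travel time of the vehicles arriving by round T. There are at most 5T of them, so their average travel time is at least $2^k/200$. □

Together with Theorem 1, this shows that the optimal worst-case expected travel time on the ring is exp(Θ(1/ε)) for b=1. Knowing the future changes only the constant in the exponent.

### 6.3 Comparison with Deterministic Controllers

Deterministic route-blind controllers include fixed-time plans, max-pressure, FCTSC, and learned policies, whenever they act on lane counts with fixed tie-breaking.

**Theorem 3.**

(i) There is ρ<1 such that every deterministic route-blind controller is unstable on the ring for some (ρ,1)-demand.

(ii) For every d≥24 there is a network, with routes of at most d lanes, on which every deterministic route-blind controller is unstable for some (ρ,1)-demand whenever 22/(d−1)<ρ<1.

(iii) On every network, some deterministic route-blind controller is fair at every load ρ<1/d.

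*Proof.* In (i) and (ii), we choose routes while simulating the controller. This defines a fixed demand, on which the controller repeats the simulated run.

(i) Build ω in pieces. When n positions are fixed, run until time t(n), and append P(L) with $L=\lceil2\Phi(t(n))\rceil+1$. At most three later groups have begun to be released by then. They have type α whatever L is, so the choice is consistent with the past.

If Φ exceeds L during the new span, its loss H is at least L/2. Otherwise, Lemma 4 gives L≤54H+2≤55H. In both cases the loss is at least 1/(110K) per position.

If some span never ends, then $n^+$ is bounded and B grows linearly. Otherwise, at the end T=t(n) of each piece, (7) gives

$$\frac{\rho T-4-B(T)}{110K}\le\frac n{110K}\le\Lambda(T)\le30(\varepsilon T+1+B(T)).$$

For a small enough constant ε, this keeps B(T)/T bounded away from zero for large T.

(ii) Take one intersection, one entry lane, and $q=25d^4$ *loops*, which are lanes that start and end at the intersection. Every 0/1 vector is a phase. Vehicle n arrives in round $\lceil n/\rho\rceil$. Routes repeat no lane, so any choice of routes gives a (ρ,1)-demand.

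We divide time into stages. Stage p lasts $\ell_p$ rounds and has a target set $\Pi_p$ of six loops, disjoint from $\Pi_{p-1}$. Four loops of $\Pi_{p-1}$ are *traps*: a vehicle that joins one during stage p cannot be discharged again in that stage. We start with $\ell_1=1$. Nothing is discharged in that round, so it needs no traps.

*Choosing targets.* At the start of stage p, consider the first $q\ell_p$ vehicles in each loop. *Mark* those that have used at least three loops of $\Pi_p$, counting their current lane. If $\Pi_p$ were drawn uniformly from the loops outside $\Pi_{p-1}$, each vehicle would be marked with probability at most

$$\binom63\Big(\frac d{q-6}\Big)^3\le\frac{25d^3}{q^3}.$$

There are at most $q^2\ell_p$ candidates. We can thus choose $\Pi_p$ so that at most $\ell_p/d$ are marked.

*Choosing routes.* A discharged vehicle leaves if it is marked or has used d lanes. Otherwise it follows one of two rules:

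- (A) If it comes from a lane outside $\Pi_p$, it joins a loop of $\Pi_p$ that it has not used. Among these, it takes one that has received the fewest vehicles in this stage.
- (B) If it comes from $\Pi_p$, it joins a trap that it has not used.

At the end of the stage, let $c_p$ be the third smallest number of vehicles received by a loop of $\Pi_p$. Four of these loops now hold at least $c_p-\ell_p$ vehicles each. They serve as the next traps, with

$$\ell_{p+1}=\max\{1,c_p-\ell_p\}.$$

Since $4c_p\le(q+1)\ell_p$, we have $\ell_p+\ell_{p+1}\le q\ell_p$.

*The rules can be followed.* By the last inequality, a vehicle discharged in stage p or p+1 was either a candidate for marking at the start of stage p, or had then used no loop. If unmarked, it had used at most two loops of $\Pi_p$. During stage p it enters $\Pi_p$ at most once, because its next move traps it. So (A) has at least four choices in stage p. In stage p+1, the vehicle has used at most three loops of $\Pi_p$ before it is trapped, so (B) has a choice.

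*Counting departures.* Under (A), one of the three least-filled targets is always available. Hence no target receives more than $c_p+1$ vehicles. Stage p therefore has at most

$$6c_p+3\le9\ell_p+6\ell_{p+1}$$

moves of kind (A), and at most $6\ell_p$ of kind (B).

Let $T=\ell_1+\dots+\ell_k$, and consider the vehicles that have left by time T. In stage k they make at most $6\ell_k$ moves of kind (A), since each such move is followed by a discharge from $\Pi_k$. They thus make at most 21T moves into loops in total. Each unmarked one makes d−1 such moves, and at most T/d are marked. So at most 22T/(d−1) vehicles have left, and

$$B(T)\ge\Big(\rho-\frac{22}{d-1}\Big)T-1.$$

(iii) Run Algorithm 1 with w=T. At most d steps are nonempty, and each needs at most ρT+b+σ rounds. Therefore $T'\le d(\rho T+b)+2d\sigma+2N$. Epoch lengths, and hence travel times, are bounded when ρd<1. □

The constructions in (i) and (ii) work on every sample path. They therefore also defeat randomized route-blind controllers if routes may react to the realized signals. The independence assumption in Theorem 1 cannot be dropped.

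## 7 Conclusion

With unlimited lane storage, bounded route length, and demand that does not react to the controller's random choices, cooperating signals can be fair to every driver at every load below capacity. A random time scale achieves this, whereas deterministic route-blind control guarantees only load Θ(1/d) over all networks. The cost is a worst-case travel time of exp(Θ(1/ε)) for serial intersections.

The constants in our ring bounds are very small, so these results describe worst-case limits rather than typical traffic. Two questions remain open. For general phase sets, our exponents 1/ε and 1/ε² do not match. For routes that repeat no intersection, we prove only a constant capacity loss for deterministic control.
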